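# Polynomial-time Planner with an Additive Makespan Guarantee for Connected Labeled Multi-Agent Pathfinding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Connected Multi-Agent Pathfinding* (CMAPF), in which $n$ labeled agents travel to individual targets while the occupied vertices induce a connected subgraph. We give a complete polynomial-time algorithm, REEL, whose makespan exceeds the optimum by $O(n^2)$ on every graph, whatever its size or degree. For ordinary MAPF with arbitrary start and target positions, no additive guarantee polynomial in $n$ is possible unless P = NP. We also determine the worst-case cost of staying connected. If the graph is not a cycle and the start and target configurations are connected, the optimal connected makespan is at most $2\,\mathrm{OPT}+O(n^2)$, where $\mathrm{OPT}$ is the optimum without the constraint. Both the factor 2 and the quadratic term are necessary in this bound, even on grid maps of maximum degree three.

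## 1 Introduction

Robots that share power or data through contact must stay together while they move. Suzuki and Okumura (2025) studied this requirement for interchangeable agents on arbitrary graphs (CUMAPF). The analysis of their algorithm PULL gives a plan of at most $\mathrm{dist}(S,T)+n-1$ steps between connected sets $S$ and $T$. Every plan takes at least $\mathrm{dist}(S,T)$ steps. Hence both the error of PULL and the cost of connectivity are bounded by the size of the team, however large the map is.

Agents that carry different tools or loads are not interchangeable, and PULL gives no control over which agent arrives where. Labeled agents may have to make long detours to places where they can pass each other, and a connected team cannot split up to do so. This paper asks whether guarantees independent of the map survive in the labeled setting.

| | polynomial-time makespan guarantee | cost of connectivity |
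|---|---|---|
| Unlabeled MAPF | optimal (Yu and LaValle 2013) | – |
| CUMAPF | optimum $+\,n-1$ (Suzuki and Okumura 2025) | at most $n-1$ extra steps |
| Labeled MAPF | optimum $+\,\mathrm{poly}(n)$ is NP-hard (Proposition 1) | – |
| CMAPF, empty grid | constant factor for scaled shapes (Fekete et al. 2024) | stretch can be $\Omega(\sqrt n)$ (Fekete et al. 2024) |
| **CMAPF, general graphs (this work)** | **optimum $+\,O(n^2)$** | **$2\,\mathrm{OPT}+O(n^2)$ except on cycles, tight** |

*Table 1: Makespan guarantees for MAPF variants.*

**Contribution.** Let $\mathrm{OPT}_c$ and $\mathrm{OPT}$ be the optimal makespans with and without the connectivity constraint.

- REEL finds a connected plan of makespan at most $\mathrm{OPT}_c+O(n^2)$ in polynomial time, or reports that none exists (Theorem 12). It is asymptotically optimal whenever $\mathrm{OPT}_c/n^2\to\infty$.
- On every graph other than a cycle, $\mathrm{OPT}_c\le 2\,\mathrm{OPT}+O(n^2)$ (Theorem 13). For communication range $r$, the same bound holds with error $O(rn^2)$ (Corollary 14).
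- Some grid instances have $\mathrm{OPT}=2$ and $\mathrm{OPT}_c=\Theta(n^2)$ (Proposition 15). Others have four agents and a ratio $\mathrm{OPT}_c/\mathrm{OPT}$ tending to 2 as $\mathrm{OPT}$ grows (Proposition 16).

## 2 Preliminaries

**Notation.** Throughout, $G=(V,E)$ is a finite, simple, connected graph, and $n\ge2$. We write $[i,j]=\{i,\dots,j\}$. The least distance between two vertex sets is $\mathrm{dist}(X,Y)$. The two components left by deleting a bridge are its *sides*. A *junction* is a vertex of degree at least three. Put $\varepsilon(v)=0$ if $v$ lies on a cycle, and $\varepsilon(v)=1$ otherwise.

If $G$ is not a cycle, its edges split into *corridors*. These are maximal paths whose inner vertices have degree two, where we allow the two ends to coincide. Each end is a junction or a leaf. A corridor either lies on a cycle or consists of bridges.

**Problem Definition.** A *configuration* places the agents $1,\dots,n$ on distinct vertices. We use the same letter for its set of occupied vertices, and call the other vertices *holes*. In a *step*, each agent waits or moves to a neighbor, with no two agents entering the same vertex or traversing the same edge. A *plan* is a sequence of steps from the start $S$ to the target $T$, and its length is its *makespan*. A configuration $Z$ is *connected* if $G[Z]$ is connected, and a plan is connected if all its configurations are.

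CMAPF asks for a connected plan of minimum makespan between connected configurations $S$ and $T$. An optimum is $\infty$ if there is no plan. All constants in $O(\cdot)$ are absolute.

**Moves.** A *shift* moves every agent on a path one edge forward, where only the last vertex of the path is a hole. A *rotation* does the same on a fully occupied cycle. Every step consists of disjoint shifts and rotations. It can therefore be serialized into *elementary moves*, namely rotations and moves of one agent into a hole, with each agent moving at most once.

An *exchange* of two agents is a connected plan that transposes them and restores all other agents. We repeatedly use *undoing*. Suppose $s$ connected steps lead to a configuration where $a$ and $b$ can be exchanged in $e$ steps. Performing those steps, the exchange, and the same vertex moves in reverse exchanges $a$ and $b$ in $2s+e$ steps.

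Given two configurations on the same vertex set, *sorting* means exchanging each misplaced agent with the agent on its destination. This takes fewer than $n$ exchanges.

## 3 Related Work

**Pebble motion.** Solvability without connectivity was settled by Kornhauser, Miller and Spirakis (1984), Auletta et al. (1999), and Yu and Rus (2014). Our rank invariant restates the corridor obstructions in that literature. Exchanging at a junction and undoing the preparation is also standard, as in Push and Swap (Luna and Bekris 2011). Our task is to do this in few steps and without disconnecting the team. We use one result without proof.

> **Fact** (Yu and Rus 2014). On a fully occupied $n$-vertex graph, solvability can be decided in polynomial time. For a solvable instance, a plan of $O(n^2)$ steps can be computed in polynomial time.

**Optimization in labeled MAPF.** Ma et al. (2016) proved that makespan is NP-hard to approximate within any factor below $4/3$. Deligkas et al. (2024) gave an additive approximation for a different objective, the total distance traveled. Foerster et al. (2017) and McManamon and Yu (2026) proved quadratic makespan lower bounds on chorded cycles by counting order changes. Proposition 15 uses a similar count on instances whose unconstrained optimum is two.

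**Connected MAPF.** With a separately specified communication graph, solvability is PSPACE-complete (Tateo et al. 2018). On the empty grid, Fekete et al. (2023, 2024) achieve constant *stretch*, the ratio of makespan to required displacement, for sufficiently scaled shapes. They also show that labeled agents may need stretch $\Omega(\sqrt n)$. For bounded communication range, Fioravantes et al. (2026) study parameterized complexity, and Suzuki and Okumura (2026) prove NP-hardness of optimization. We know of no published polynomial-time makespan approximation for CMAPF on general graphs.

## 4 Limitation – Scattered Agents

We first show that the guarantee we seek is unavailable for ordinary MAPF. The reduction follows the idea of Ma et al. (2016), arranged so that the gap survives subdividing the edges.

**Proposition 1.** *Fix $\delta,c>0$. Unless P = NP, no polynomial-time algorithm finds a plan of makespan at most $(4/3-\delta)\mathrm{OPT}+n^c$ on all solvable instances with arbitrary, possibly disconnected, $S$ and $T$.*

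*Proof.* Take a 3-CNF formula with a connected incidence graph. For each literal $z$ of variable $i$, create a path $s_i\,u_z\,w_z\,t_i$. For each literal $z$ of clause $j$, add the edges $c_jw_z$ and $u_zd_j$. Replace every edge by a path of length $D$. Variable agents travel from $s_i$ to $t_i$, and clause agents from $c_j$ to $d_j$.

Given a satisfying assignment, route each variable agent through its false literal. Route clause agent $j$ through a true literal, after a wait of $j$ steps. This gives makespan at most $3D+n$.

Conversely, consider a plan of makespan below $4D$. Each agent traverses the $u_z$–$w_z$ path of one of its literals, starting before time $2D$ and finishing no earlier than $2D$. Variable and clause agents traverse such paths in opposite directions, so they cannot use the same one. Setting to false the literals used by variable agents therefore satisfies the formula.

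Finally, choose $D$ polynomial in $n$ with $(4/3-\delta)(3D+n)+n^c<4D$. ∎

## 5 Near-optimal Approach: REEL

### 5.1 Concept

A connected team travels at unit speed, so the difficulty lies in reordering it. We show that two agents can be exchanged in $O(n)$ steps unless an invariant forbids it or a long corridor intervenes. One agent holds a junction and reels the other in.

Call a junction a *hub* if $|V|>n$ and, for every bridge, the side containing the junction has more than $n$ vertices. At a hub, every exchange is possible. If even one agent of an optimal plan visits a hub, the whole team can go there and be sorted.

Otherwise, the optimal plan stays in a region without hubs. Such a region either has only short corridors, or is a *dumbbell*: one long corridor with two small ends. A dumbbell may require many trips between its ends, and we optimize these trips exactly.

### 5.2 Algorithm

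**Algorithm 1: REEL**

1. If $G$ is a cycle, solve the instance directly (proof of Theorem 12).
2. If $G$ has a hub, choose a hub $j$ minimizing $\mathrm{dist}(S,j)+\mathrm{dist}(j,T)$. Form a candidate plan that travels to $j$, sorts there, and travels to $T$.
3. Delete all hubs. If $S$ and $T$ lie in one remaining component $H$, seek a candidate inside $H$:
   - (a) If $|V(H)|=n$, use the Fact.
   - (b) Otherwise, if all corridors of $H$ have length at most $4n$, compare the ranks in $S$ and $T$ (Lemma 5). If they agree, move onto the vertex set of $T$ and sort.
   - (c) Otherwise, follow a cheapest realizing tour of the dumbbell $H$ (Lemma 9).
4. Return the shortest candidate. If there is none, report that no plan exists.

### 5.3 Theoretical Analysis

The first two lemmas adapt PULL to our needs.

**Lemma 2 (advancing a path).** *Let $Z$ be connected, and let $P=(p_0,\dots,p_k)$ be a path with $k\ge1$ and $p_0,\dots,p_{k-1}$ occupied. Suppose that*

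- *(a) $P$ is part of a cycle, or*
- *(b) the component of $G-\{p_0,\dots,p_{k-1}\}$ containing $p_k$ has a hole.*

*Then one connected step moves the agent on $p_i$ to $p_{i+1}$ for all $i<k$. In case (a), it fills no hole outside the cycle. In case (b), it is a shift.*

*Proof.* Extend $P$ along the cycle, or inside the component, until it first reaches a hole $t$. If the cycle has no hole, rotate it. Otherwise, take a spanning tree of $G[Z\cup\{t\}]$ that contains the extended path, and root it at $t$. Shift to $t$ from a leaf $s$ of the subtree of $p_0$. The tree minus $s$ spans the new occupied set. ∎

**Lemma 3** (Suzuki and Okumura 2025)**.** *A connected configuration $Z$ can be moved onto any connected $n$-vertex set $X$, in some order, within $\mathrm{dist}(Z,X)+n-1$ connected steps.*

*Proof.* Advance a closest agent until it enters $X$. Then grow a connected occupied set $U\subseteq X$ by adding a neighbor $t\in X$ at a time. If $t$ is a hole, extend a spanning tree of $G[U\cup\{t\}]$ to all occupied vertices. The extension has a leaf outside $U\cup\{t\}$. Shift from that leaf to $t$. ∎

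An occupied junction $v$ is *active* if it lies on a cycle or at least two components of $G-v$ contain holes. The next lemma is proved in Appendix A.

**Lemma 4 (local exchange).** *Consider a connected configuration with at least one hole. Let $v$ be an active junction and $x$ an occupied neighbor. The agents on $v$ and $x$ can be exchanged in $O(1)$ steps if*

- *(i) $vx$ lies on a cycle, or*
- *(ii) $vx$ is a bridge and the side of $v$ has more than $\varepsilon(v)$ holes.*

**Ranks.** From here through Lemma 10, $G$ is not a cycle. Let $K=(x_0,\dots,x_\ell)$ be a corridor of bridges, drawn from left to right. Let $L\ni x_0$ and $R\ni x_\ell$ be the vertex sets of the two end components of $G-E(K)$. Put

$$p=|L|-\varepsilon(x_0),\qquad q=n+1-|R|+\varepsilon(x_\ell).$$

The *index* of an agent on $x_i$ is the number $k$ of agents in $L\cup\{x_1,\dots,x_i\}$. Indices strictly increase along $K$. The numbers of holes to the left and right of this agent are, respectively,

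$$p-k+\varepsilon(x_0)+i\qquad\text{and}\qquad k-q+\varepsilon(x_\ell)+\ell-i. \tag{1}$$

Call $K$ *separating* if $p<q$. Equivalently,

$$\ell+\varepsilon(x_0)+\varepsilon(x_\ell)>|V|-n. \tag{2}$$

For a separating corridor, the *rank* of an agent is $p$ if it is in $L\setminus\{x_0\}$, and $q$ if it is in $R\setminus\{x_\ell\}$. For an agent on $K$, the rank is the element of $[p,q]$ closest to its index. Reversing $K$ replaces each index and rank $k$ by $n+1-k$. Two agents are *similar* if their ranks agree for every separating corridor.

**Lemma 5.** *No plan changes the rank of an agent.*

*Proof.* Consider elementary moves. While an agent stays on $K$, no other agent can pass it, so its index is constant. Suppose it moves between $x_0$ and $L\setminus\{x_0\}$, and consider the moment when it is on $x_0$. If the move is a rotation, then $\varepsilon(x_0)=0$ and its index is at most $|L|=p$. Otherwise $L$ has a hole, and its index is at most $|L|-1\le p$. Its rank is thus $p$ both before and after the move. The right end is symmetric. ∎

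The following lemma is the core of the algorithm.

**Lemma 6 (reeling in).** *Consider a connected configuration with at least one hole.*

- *(a) If all corridors have length at most $\Lambda$, any two similar agents can be exchanged in $O(n+\Lambda)$ steps.*
- *(b) If a hub is occupied, any two agents can be exchanged in $O(n)$ steps.*

*Proof.* Call the agents $a$ and $b$, and let $d\le n-1$ be their current distance in the occupied subgraph. By undoing, it suffices to reach a configuration where they can be exchanged. We first prove (a).

*Crossing a corridor.* Suppose $a$ is on vertex $x_i$ of a corridor of bridges, with $i<\ell$ and index at least $q$. By (1) and Lemma 2(b), $\ell-i$ shifts bring it to $x_\ell$.

This vertex is then an active junction. That is clear if it lies on a cycle. Otherwise, (1) gives a hole on its right, so it is not a leaf, and the last shift has left a hole on its left.

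If $b$ is to the right of $a$, these shifts do not increase $d$. Indeed, each shift moves $a$ one edge along the occupied path to $b$, moves $b$ by at most one edge, and vacates no vertex on the right.

*Reaching an active junction.* Suppose $a$ is not on an active junction. If its vertex lies on a cycle, advance it to an end of its corridor by Lemma 2(a).

Otherwise, choose a corridor of bridges as follows. If the vertex of $a$ has degree two, take the corridor through it. If it is a leaf or an inactive junction, all holes lie beyond one incident edge. Take the corridor that starts with that edge, so that $a$ is on $x_0$ with index $p+1$.

If the index $k$ of $a$ satisfied $p<k<q$, then $a$ would be the only agent of rank $k$, contradicting similarity. Hence $k\ge q$, or else $k\le p$ and $a$ is on an inner vertex. Cross to the right or to the left accordingly. In every case, $a$ reaches an active junction within $\Lambda$ steps.

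*Main loop.* Let $a$ be on an active junction $v$. Let $P$ be a shortest occupied path from $a$ to $b$. Let $K=(x_0=v,x_1,\dots,x_\ell)$ be the corridor that starts with the first edge of $P$.

**Case A: $K$ lies on a cycle.** Put $j=\min(d,\ell)$, and let $c$ be the agent on $x_j$. We can exchange $a$ and $c$ in $O(j)$ steps. For $j=1$, this is Lemma 4(i). For $j>1$, exchange the agents on $x_0,x_1$, and then advance $(x_j,\dots,x_0)$. Now $a$ is on $x_0$, $c$ is on $x_{j-1}$, and the vertices between them are occupied. Repeat until they are adjacent, exchange them, and undo.

If $c=b$, we are done. Otherwise $a$ is now on the active junction $x_\ell$, and $d$ has decreased by $j$.

**Case B: $K$ consists of bridges, and $L$ has more than $\varepsilon(v)$ holes.** Exchange the agents on $v,x_1$ by Lemma 4(ii). If $d$ was 1, we are done. Otherwise, advance $P$ from $b$ toward $v$. This returns $a$ to $v$, with $d$ smaller by at least one. The shift fills one hole in $L$ and creates one outside $L$, so $v$ is still active.

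**Case C: $K$ consists of bridges, and $L$ has exactly $\varepsilon(v)$ holes.** Since $v$ is active, this is the only remaining case. The index of $a$ is $p$, and $b$ is on its right. If $p<q$, their ranks would differ. Hence $p\ge q$, and $a$ crosses to the active junction $x_\ell$ in $\ell$ steps, without increasing $d$.

*Counting steps.* Cases A and B spend $O(1)$ steps per unit decrease of $d$, which is $O(n)$ in total. In particular, Case B occurs fewer than $n$ times.

Let the $i$-th occurrence of Case C start at $v_i$ and cross a corridor of length $\ell_i$ with right end component $R_i$. By (1), it leaves $\ell_i+\varepsilon(v_i)$ holes in $V\setminus R_i$. At the start of every iteration up to the next occurrence, $a$ and $b$ are in $R_i$, and $a$ is in the 2-edge-connected component where it arrived. So at the next occurrence, the set $L$ contains $V\setminus R_i$, and it has only $\varepsilon(v_{i+1})$ holes.

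Case A preserves the occupied set, and Case B fills one hole. Between the two occurrences, Case B therefore happens at least

$$\ell_i+\varepsilon(v_i)-\varepsilon(v_{i+1})$$

times. This sum telescopes. Hence, at any time, all crossings except the latest have total length at most $n$. The loop thus terminates, and the last crossing adds at most $\Lambda$ steps. This proves (a).

For (b), advance $a$ edge by edge along a path of length below $n$ to the hub. Each edge either lies on a cycle or is a bridge whose far side has more than $n$ vertices, so Lemma 2 applies. An occupied hub is always active, because its side of a bridge cannot be full.

Now run the main loop. Case A leads to a junction in the same 2-edge-connected component, which is again a hub. Case C never occurs, since $L$ has at least $n+1$ vertices and does not contain $b$. Similarity is therefore not needed, and the cost is $O(n)$. ∎

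**Regions without hubs.** We next justify step 3 of the algorithm.

**Lemma 7.** *Let $H$ be a component of $G$ minus its hubs, with more than $n$ vertices. Then $H$ is not a cycle. If a corridor of $H$ is longer than $4n$, it consists of bridges, and its end components in $H$ satisfy $|L|,|R|\le n$.*

*Proof.* Let $j$ be a junction of $G$ that lies in $H$. Some bridge $e$ of $G$ leaves $j$ in a side with at most $n$ vertices. Since $H$ is connected and larger than that side, $e$ is a bridge of $H$. If $H$ were a cycle, it would contain a junction of $G$, and hence a bridge, which is impossible.

Let $K$ be a corridor of $H$ longer than $4n$. If an end $j$ of $K$ is a junction, its small side cannot contain $K$, so $e$ lies on $K$. Then $K$ consists of bridges, and the end component at $j$ has at most $n$ vertices. If an end is a leaf, the same conclusions are immediate. ∎

We call $H$ a *dumbbell* if it has such a corridor $K=(x_0,\dots,x_\ell)$. In Lemmas 8–10, all notation refers to $H$ and $K$. A *train* is a configuration on $n$ consecutive inner vertices of $K$. Its $k$-th agent from the left occupies *slot* $k$.

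**Lemma 8.** *In a train on $x_1,\dots,x_n$, any two agents in slots $[1,p]$ can be exchanged in $O(n)$ steps. The same holds for slots $[q,n]$ at the right end.*

*Proof.* Work in the subgraph induced by $L\cup\{x_1,\dots,x_{2n}\}$, which has at least $n+1$ holes. Corridors inside $L$ have length at most $n-1$, so by (2) none is separating. If $(x_0,\dots,x_{2n})$ is separating, both agents have rank $p$ for it. Apply Lemma 6(a) with $\Lambda=2n$. ∎

By Lemma 3, any connected configuration in $H$ can be turned into a train in $O(n)$ steps. We may therefore assume that $S$ and $T$ are trains, changing all makespans by only $O(n)$.

A *tour* is an alternating word $u=u_1\cdots u_m$ over $\{L,R\}$. It *realizes* the instance if the order of $S$ can be turned into that of $T$ by permuting slots $[1,p]$ at each letter $L$ and slots $[q,n]$ at each letter $R$. Put $\lambda=\ell-n$ and

$$\mathrm{cost}(u)=\mathrm{dist}(S,u_1)+(m-1)\lambda+\mathrm{dist}(u_m,T).$$

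The empty tour has cost $\mathrm{dist}(S,T)$.

**Lemma 9.** *In polynomial time, one can decide whether a realizing tour exists. If so, one can find a cheapest such tour $u$ and a connected plan of makespan at most $\mathrm{cost}(u)+O(n^2)$.*

*Proof.* Sliding the train along a tour takes at most $\mathrm{cost}(u)+n$ steps. By Lemma 8, it remains to find a cheapest realizing tour and carry it out with $O(n)$ exchanges.

Tours of length at most one are tested directly. Among longer tours with given first and last letters, the shortest realizing one is cheapest. If $p<q$, the two slot ranges are disjoint, so one visit to each end achieves all that is possible. It then suffices to test lengths two and three and to sort each range once.

Otherwise, regard the $w=p-q+1$ shared slots as the seats of a ferry. Slots below $q$ belong to the left bank, and slots above $p$ to the right bank. The shared slots belong to the bank being visited. A visit permutes that bank arbitrarily, and a crossing transfers exactly $w$ agents.

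By symmetry, let the first letter be $L$. The last letter and $T$ determine each agent's final bank. While the ferry is on the left, let $y$ be the number of agents on the right whose final bank is the left. The number of misplaced agents on the left is then $y$ if the last letter is $L$, and $y+w$ if it is $R$. Every realizing tour has at least $\lceil y/w\rceil$ leftward crossings, for the initial value of $y$.

Before each crossing, load as many misplaced agents as possible. For either last letter, a round trip replaces $y$ by $\max(y-w,0)$. Once $y=0$, all agents are on their final banks if the last letter is $L$, and one more crossing achieves this if it is $R$. So the lower bound is attained, except that a tour of length at least two from $L$ to $L$ always includes one round trip.

There are at most $2y/w+3$ crossings, each needing at most $w$ exchanges. Sorting each bank at its last visit adds $O(n)$ exchanges. ∎

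**Lemma 10.** *If $H$ admits a plan of makespan $M$, some realizing tour has cost at most $2M$. If the plan is connected, some realizing tour has cost at most $M$.*

*Proof.* List the vertices in the order $L\setminus\{x_0\}$, then $x_0,\dots,x_\ell$, then $R\setminus\{x_\ell\}$. This defines slots in every configuration. Serialize the plan into elementary moves. Moves along $K$ change no slot. We call the moves inside $L$ or $R$ left or right *events*. If there are none, the empty tour suffices.

A left event with $k$ agents in $L$ has *range* $[1,\min(k,p)]$, and it permutes only those slots. Indeed, if $k>p$, then $L$ is full and $x_0$ lies on no cycle, so the event is a rotation avoiding $x_0$. Ranges of right events are defined symmetrically.

The *word* of a chronological sequence of events lists their sides, with consecutive repetitions merged. If at least $\lambda$ steps elapse at every change of side, this word has cost at most $M$.

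Suppose the plan is connected. Whenever an agent is in $L$, all agents are within distance $n-1$ of $L$, and likewise for $R$. Events on opposite sides are thus at least $\lambda$ steps apart. The word of all events is the required tour.

Now let the plan be arbitrary. Suppose a left and a right event both have slot $k$ in their ranges. At least $k$ agents are in $L$ at one event, and at least $n-k+1$ are in $R$ at the other. Some agent therefore crosses $K$ between them, so they are at least $\ell-1\ge\lambda$ steps apart.

Say that $e$ *precedes* $f$ if $e$ is earlier and the two events have the same side or intersecting ranges. A *chain* is a sequence of events, each preceding the next. By the above, the word of every chain has cost at most $M$.

We claim that a tour $u$ realizes the instance if it contains every chain word as a subsequence. For an event $e$, embed the word of each chain ending at $e$ greedily into $u$. Assign to $e$ the largest final position obtained. The letter at that position is the side of $e$. If $e$ precedes $f$, the position of $e$ is at most that of $f$. A stable sort by position therefore reorders only events with disjoint ranges, and their slot permutations commute. This proves the claim.

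Let $m$ be the largest length of a chain word. There are two tours of length $m$, and each contains every shorter tour. If only one of them is a chain word, it realizes the instance at cost at most $M$.

Suppose both are chain words. A train $X$ satisfies $\mathrm{dist}(X,L)+\mathrm{dist}(X,R)\ge\lambda$. Hence the average cost of these two tours lies between $m\lambda$ and $M$. Both tours of length $m+1$ realize the instance, and their average cost is larger by exactly $\lambda$. One of them costs at most $M+\lambda\le2M$. ∎

**Rings.** One more lemma is needed, both for cycles and for the lower bound. Consider a cycle of at least $n+3$ vertices, possibly with one pendant vertex $z$ attached at $v$. A connected configuration occupies an arc of the cycle. Its *linear order* lists the agents clockwise along that arc, with an agent on $z$ placed directly after the agent on $v$.

**Lemma 11.** *A step between connected configurations reverses at most three pairs in the linear order. Without the pendant vertex, it reverses none.*

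*Proof.* The cycle has three consecutive holes before the step, and the middle one is still a hole afterward. Cutting the cycle there, we read both orders along the same path. Two agents that are on this path at both times keep their order.

An agent that is on $z$ at either time is in $\{v,z\}$ at both times. It keeps its order relative to every agent that avoids $\{v,z\}$ at both times. All reversed pairs therefore lie among at most three agents: those on $v$ or $z$ before the step, and the one on $v$ after it. ∎

**Main results.**

**Theorem 12.** *For every graph $G$ and connected configurations $S,T$, REEL runs in polynomial time. It returns a connected plan of makespan at most $\mathrm{OPT}_c+O(n^2)$, or correctly reports that none exists.*

**Theorem 13.** *Suppose $G$ is not a cycle, $S$ and $T$ are connected, and $\mathrm{OPT}<\infty$. Then REEL returns a connected plan of makespan at most $2\,\mathrm{OPT}+O(n^2)$. In particular, $\mathrm{OPT}_c\le2\,\mathrm{OPT}+O(n^2)$.*

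*Proof of both theorems.* Every candidate is a connected plan of polynomial length, and each of its steps is found by graph searches. So the running time is polynomial.

Suppose $G$ is not a cycle, and let $\Pi$ be any plan, of makespan $M$. We show that some candidate has makespan at most $2M+O(n^2)$, and at most $M+O(n^2)$ if $\Pi$ is connected.

First suppose an agent visits a hub in $\Pi$. Then the hub $j$ chosen in step 2 satisfies $\mathrm{dist}(S,j)+\mathrm{dist}(j,T)\le M$. Choose a connected $n$-vertex set $X\ni j$. Lemma 3 gives plans from $S$ to $X$ and from $T$ to $X$. Run the first, sort by Lemma 6(b) into the arrangement produced by the second, and run the second backward. This takes at most $M+O(n^2)$ steps.

Otherwise, $\Pi$ stays inside the component $H$ of step 3.

- In case (a), every configuration is connected, and the Fact gives $O(n^2)$ steps.
- In case (b), $H$ is not a cycle by Lemma 7. Lemma 3 moves the team onto the vertex set of $T$ within $M+n$ steps. By Lemma 5 applied in $H$, each agent now has the same ranks as in $T$. Ranks depend only on the occupied set and the agent's vertex, so each agent is similar to the agent on its destination. Sorting by Lemma 6(a) takes $O(n^2)$ steps.
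- In case (c), Lemmas 7, 9 and 10 give the two bounds.

It remains to prove Theorem 12 when $G$ is a cycle. With at least three holes, Lemma 11 shows that $S$ and $T$ must have the same linear order. In that case, sliding the team the shorter way around is optimal.

With at most two holes, $S$ and $T$ must have the same cyclic order, and then $O(n)$ steps suffice. With no hole, rotate. With one hole, moving the front agent forward makes it the rear agent. With two holes, the same effect is obtained by moving the front agent forward while all the others move backward. Repeat this until the linear order is that of $T$, and then slide. ∎

A configuration is *$r$-connected* if it is connected in the graph $G^r$, which joins vertices at distance at most $r$. The following is proved in Appendix B.

**Corollary 14.** *Suppose $G$ is not a cycle, $S$ and $T$ are $r$-connected, and $\mathrm{OPT}<\infty$. Then an $r$-connected plan of makespan at most $2\,\mathrm{OPT}+O(rn^2)$ can be computed in polynomial time.*

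### 5.4 Tightness

A *grid map* is an induced subgraph of the square grid. Neither term of Theorem 13 can be improved, even on grid maps of maximum degree three.

**Proposition 15.** *For every $n\ge4$, some instance on such a map has $\mathrm{OPT}=2$ and $\lfloor n^2/4\rfloor/3\le\mathrm{OPT}_c<\infty$.*

*Proof.* Let $N\in\{n+3,n+4\}$ be even. Take the boundary of a rectangle of height three with $N$ boundary cells, and add one pendant cell outside it. In $S$, agents $1,\dots,n$ occupy consecutive cells of the cycle in clockwise order.

Obtain $T$ by moving the first $\lfloor n/2\rfloor$ agents two cells counterclockwise and the others $N-n-2$ cells clockwise. The two groups meet across the old gap, so $T$ is connected and $\mathrm{OPT}=2$. The linear orders of $S$ and $T$ differ in $\lfloor n^2/4\rfloor$ pairs. Lemma 11 gives the lower bound, and Theorem 13 gives finiteness. ∎

**Proposition 16.** *For every large $\ell$, some four-agent instance on such a map has $\mathrm{OPT}\le\ell+O(1)$ and $\mathrm{OPT}_c\ge2\ell-O(1)$.*

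*Proof.* Take an H-shaped map: a path of length $\ell$ with two leaves at each end. It is a dumbbell with $p=2$ and $q=3$. Let $S$ be the train $1,2,3,4$ in the middle, and let $T$ be the train $2,1,4,3$ on the same vertices.

Without the constraint, the two pairs visit opposite ends simultaneously, swap there, and return. This takes $\ell+O(1)$ steps. Every realizing tour contains both letters, so Lemma 10 gives $\mathrm{OPT}_c\ge2\ell-O(1)$. ∎

## 6 Conclusion and discussion

The map-independent error of PULL survives the introduction of labels, with $O(n^2)$ in place of $n-1$. On graphs other than cycles, staying connected costs at most a factor of two and a quadratic additive term, and both losses occur.

**A smaller error?** Proposition 15 makes the quadratic term necessary in comparisons with $\mathrm{OPT}$. We have not shown that it is necessary for approximating $\mathrm{OPT}_c$. Any improvement must use a lower bound that takes connectivity into account.

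**Practical use.** Our results are theoretical, and the guarantee is strongest for small teams on large maps. REEL performs one exchange at a time. Running exchanges in parallel on open maps is a natural next step.

## Appendix A: Proof of Lemma 4

Let $Z$ denote the current occupied set. Let $a$ be the agent on $v$ and $b$ the agent on $x$. By undoing, we may use $O(1)$ preparatory steps.

**Star exchange.** Let $F$ be a spanning tree that contains $vx$, is rooted at $v$, and has $F[Z]$ connected. Suppose two branches at $v$, other than that of $x$, contain holes. In each, choose a hole nearest to $v$, and call these $t_1$ and $t_2$. Let $s$ be a leaf of $F[Z]$ in the branch of $x$.

Shift along $F$ from $s$ to $t_1$, then from $t_1$ to $t_2$, and then from $t_2$ to $s$. Each shift starts at a leaf of the occupied tree, so connectivity is preserved. Agent $a$ enters the branch of $t_1$, returns to $v$, and moves to $x$. Agent $b$ moves to $v$, enters the branch of $t_2$, and returns to $v$. Every other agent that moves goes one edge and comes back. This exchanges $a$ and $b$.

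**Proof of (i).** There is an $x$–$v$ path in $G-vx$ whose holes, if any, are consecutive. Indeed, either $G[Z]-vx$ is connected, or its two components are joined in $G-vx$ by a path through holes. Take a shortest such $x$–$v$ path and close it to a cycle

$$C=(c_0=v,\ c_1=x,\ c_2,\dots,c_{k-1}).$$

By minimality, $C$ has no chord at $v$. So the junction $v$ has a neighbor $z\notin C$.

Start from $C+vz$. Attach the remaining occupied vertices one at a time to occupied vertices already present, and then attach the remaining holes. This gives a connected spanning subgraph $F$ whose only cycle is $C$, with $F[Z]$ connected. Let $F_i$ be the tree of $F-E(C)$ containing $c_i$, rooted at $c_i$.

*Case 1: $F_0$ or $F_1$ has a hole.* The argument is symmetric in $v$ and $x$, so assume $F_0$ has one.

If $C$ has a hole, its occupied vertices form an arc containing $vx$. Delete the edge that leaves this arc at the end on the side of $x$. A star exchange applies in the resulting tree.

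If $C$ is full, let $t$ be a hole of $F_0$ nearest to $v$. Let $s$ be a deepest occupied vertex of $F_1$, possibly $x$ itself. Perform three steps, in the manner of the three-rotation exchange of Yu and Rus (2014):

1. Shift from $s$ to $t$ through the edge $xv$.
2. Shift from $t$ to $s$ through $c_0,c_{k-1},\dots,c_1$.
3. Rotate $C$ in the direction $c_i\to c_{i+1}$.

The first step leaves the connected set $(Z\setminus\{s\})\cup\{t\}$, and the other two leave $Z$. After step 2, all agents off $C$ are restored, $a$ is on $c_0$, and $b$ is on $c_{k-1}$. The agent from $c_i$ is on $c_{i-1}$ for $i\ge2$. Step 3 completes the exchange.

*Case 2: $F_0$ and $F_1$ are full.* Let $i\ge2$ be least such that $F_i$ has a hole, and let $t$ be a hole of $F_i$ nearest to $c_i$. Shift from a leaf $s\ne v$ of $F_0$, which exists because $z\in F_0$, through $c_0,c_1,\dots,c_i$ to $t$. Now $a$ is on $c_1$ and $b$ is on $c_2$.

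Advance $(c_2,c_1,c_0)$ by Lemma 2(a), applied in $F$. This returns $a$ and $b$ to $v$ and $x$, keeps $F[Z]$ connected, and leaves $s$ empty. Case 1 now applies.

**Proof of (ii) when $v$ lies on a cycle.** Let $vy$ be a cycle edge, and let $Y$ be the component of $G-v$ containing $y$. If $Y$ has a hole, advance $(x,v,y)$ and apply (i) to $vy$.

Otherwise, a component $W$ of $G-v$ containing neither $x$ nor $y$ has a hole. Advance $(x,v,w)$ for a neighbor $w\in W$ of $v$. This shift avoids $Y$ and puts $b$ on $v$. Exchange the agents on $v,y$ by (i), and reverse the shift. Now $a$ is on $v$ and $b$ is on $y$, so (i) applies again.

**Proof of (ii) when $v$ lies on no cycle.** Take a spanning tree $F$ with $F[Z]$ connected. Its branches at $v$ are the components of $G-v$. If two branches other than that of $x$ have holes, use a star exchange.

Otherwise, one such branch $W$ has at least two holes, and another, $Y$, is full. Since $v$ is active, the branch of $x$ has a hole. Let $t$ be one nearest to $v$ in $F$. Shift from a leaf of $F$ in $Y$ to $t$, and then from $t$ to a hole of $W$ nearest to $v$. This returns $a$ and $b$ to $v$ and $x$, keeps $F[Z]$ connected, and leaves holes in both $Y$ and $W$. A star exchange finishes the proof. ∎

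## Appendix B: Proof of Corollary 14

It suffices to make any $r$-connected configuration $Z$ connected within $O(rn^2)$ $r$-connected steps. Doing so for $S$ and $T$ changes $\mathrm{OPT}$ by $O(rn^2)$, and Theorem 13 then applies.

Let $U\ne Z$ be a largest component of $G[Z]$, and let $t$ be a hole adjacent to $U$. Extend a spanning tree of $G[U]$ to one of $G^r[Z]$. The extension has a leaf $s\notin U$, so $Z'=Z\setminus\{s\}$ is $r$-connected.

Let $N$ be the set of vertices within distance $r$ of $Z'$. The graph $G[N]$ contains $s$ and $t$, is connected, and has diameter at most $rn$. Cut a shortest $s$–$t$ path in $G[N]$ at its holes, and shift along the pieces in order. Each intermediate occupied set consists of $Z'$ and one further vertex of $N$, so it is $r$-connected. After at most $rn$ steps, the largest component has grown. Fewer than $n$ repetitions suffice. ∎
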